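# When Do Known Classes Suffice to Discover Unknown Ones? A Distribution-Free Characterization with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In novel class discovery (NCD), a learner sees labeled examples of $K$ known classes and must cluster unlabeled examples from up to $k$ new classes. Existing guarantees give sufficient conditions, treat special models, or score features with a linear probe that needs the novel labels. We characterize the clustering problem itself, for an arbitrary model family, when classes are split at random into known and novel. The answer depends on one combinatorial parameter, the *pairing dimension* $d$. If $d=\infty$, the minimax error is at least $1/4$ however many classes are known. If $d<\infty$, it is at most $C(k^{d+1}/K)^{1/(d+2)}$. This bound is sharp up to the universal constant, simultaneously in $d$, $k$ and $K$. It is attained by a learner that uses two examples per known class and tolerates misspecification. We also determine, up to constant factors, how many known classes each individual family needs. The main tool is a sharp Sauer–Shelah lemma for matchings, whose first case gives Cibulka's theorem on reverse-free permutations.

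## 1. Introduction

A model deployed in the open world meets categories that were absent from its training labels. Novel class discovery (Hsu et al., 2018; Han et al., 2019) asks it to group examples of these categories, guided by labeled examples of other ones. The guidance is needed because the same objects can be grouped in many ways, for instance by color or by shape.

Sun et al. (2023a) asked when and how known classes provide this guidance. They analyzed a spectral representation of the population augmentation graph and bounded its linear probing error on novel data. A linear probe, however, is fitted to the novel labels, which a discovery algorithm never sees. We show in Section 5.2 that discovery can be impossible even when three-dimensional features have zero probing error. The question behind their work therefore remains:

> ***For which model families do known classes make novel classes discoverable, and how many known classes are needed?***

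For classification, the corresponding question is answered by the VC dimension. That answer does not carry over. A family can have infinite VC dimension as a predictor of "same class or not" and still permit discovery. We show that the only obstruction is a family's ability to pair two large sets of points in every possible way.

Our **main contributions** are:

1. We prove that the minimax clustering error tends to zero with the number of known classes if and only if the pairing dimension $d$ is finite. Over families of dimension $d$, the worst-case number of known classes needed for small error $\varepsilon$ is $\Theta(1)^d\,k^{d+1}/\varepsilon^{d+2}$ (Theorem 5.4).
2. We give a learner that attains this rate by letting true pairs compete with random decoy pairs. Misspecification adds only a constant multiple of the best achievable misfit (Theorem 4.1).
3. We characterize the error of every individual family by a weighted graph density (Theorem 5.7). As a consequence, two examples per known class are as useful, up to constants, as the entire class distribution.
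4. We determine, up to a factor $C^n$, the largest size of a family of $n$-permutations that never places the same $t$ values on the same $t$ positions in all $t!$ orders (Corollary 5.6).

## 2. Related Work

**Novel class discovery.** Hsu et al. (2018) transfer a pairwise predictor from known to novel classes, a reduction that we also use. Chi et al. (2022) give solvability conditions in terms of shared features and argue that known and novel classes should be sampled together. Sun et al. (2023a; 2023b) study population spectral representations. Chakraborty and Nandy (2026) obtain minimax thresholds for transfer clustering in Gaussian mixtures. We know of no earlier distribution-free necessary and sufficient condition for general model families.

**Generalization to new classes.** Treating tasks or classes as random draws is standard (Baxter, 2000; Arora et al., 2019; Galanti et al., 2022). Aliakbarpour et al. (2024) show that very few examples per task can suffice. In these works the new task comes with labels. Alon et al. (2024) determine the sample complexity of learning distance comparisons under arbitrary distributions on tuples. Coregliano and Malliaris (2024) show that product structure in the sampled tuples enlarges the set of learnable relations. Our setting mixes the two situations: same-class pairs can be strongly dependent, while different-class pairs are essentially independent.

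**Tools from learning theory.** Theorem 5.7 adapts the one-inclusion method (Haussler et al., 1994; Daniely and Shalev-Shwartz, 2014). Our learner borrows the idea of exchangeable fake inputs from target–decoy search (Elias and Gygi, 2007), knockoffs (Barber and Candès, 2015) and smoothed online learning (Haghtalab et al., 2022).

**Extremal combinatorics.** Füredi et al. (2010) introduced reverse-free families. Cibulka (2013) showed that the largest such family of permutations has size $n^{n/2}2^{\pm O(n)}$, which is the case $t=2$ of Corollary 5.6. The VC dimension of permutations studied by Raz (2000) concerns relative order and is a different notion. Our proof uses hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015), adapting the hard-core construction of Campos and Samotij (2024). It needs balanced supersaturation in the sense of Morris and Saxton (2016). We obtain this from a sampling scheme familiar from work on Sidorenko's conjecture (Li and Szegedy, 2011), and we prove the versions that we use.

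## 3. Setup

**Data setup.** A *taxonomy* is a collection of disjoint subsets of the input space $\mathcal X$, called *cells*. Grouping by color is one taxonomy, and grouping by shape is another. The model family $\mathcal H$ is any set of taxonomies, at least one of which has a nonempty cell.

A *world* is a list of class distributions $P_1,\dots,P_M$ with $M\ge K+k$. We take them to be countably supported, which avoids questions of measurability. The *misfit* of the world is

$$\eta=\inf\frac1M\sum_{i=1}^M P_i(\mathcal X\setminus c_i).$$

The infimum is over $h\in\mathcal H$ and sets $c_1,\dots,c_M$ whose nonempty members are distinct cells of $h$. The world is *realizable* if some such choice has $P_i(c_i)=1$ for all $i$.

The classes are put in uniformly random order. The first $K$ are known and the next $k$ are novel, so the two groups do not overlap. A label sequence $y\in[k]^n$ is fixed before this ordering, with $n$ arbitrary. The unlabeled point $x_j$ is drawn independently from novel class $y_j$. Thus at most $k$ novel classes appear, in arbitrary proportions.

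**Learning goal.** The learner knows $\mathcal H$, $K$ and $k$. It receives labeled examples of the known classes and the points $x_1,\dots,x_n$, and outputs a partition of $[n]$. Its error is the fraction of points misassigned under the best one-to-one assignment of clusters to classes, that is, one minus the usual clustering accuracy.

We write $\mathcal E(K,k)$ for the minimax expected error over realizable worlds and label sequences. The number of examples per known class can be any number from two upward. **Our upper bounds use two examples per known class. Our lower bounds hold even when the known distributions are revealed exactly and the unlabeled sample size tends to infinity.**

Unless stated otherwise, $2\le k\le K$. The letters $c$ and $C$ denote positive universal constants. We identify a graph with its edge set.

## 4. Decoy Learning for Novel Class Discovery

### 4.1. Graph-Theoretic Representation

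Fix points $z_1,\dots,z_N$, with repetitions allowed. A matching on $[N]$ is *explainable* if a single taxonomy in $\mathcal H$ places the two points of each edge in a common cell, using different cells for different edges. Subsets of explainable matchings are explainable. For a graph $Q$ on $[N]$, let $\nu(Q)$ be the size of its largest explainable matching.

Let $R$ be the random graph that contains each pair independently with probability $k/K$. Its edges are the *decoys*. Define the *decoy complexity*

$$\mathfrak D(K,k)=\frac1K\ \sup_{N\le 2K}\ \sup_{z_1,\dots,z_N}\mathbb E\,\nu(R).$$

It measures how many random pairs the model can pass off as classes.

### 4.2. The Decoy Learner

Let $r=\lfloor (K-1)/2\rfloor$. The learner tests whether two unlabeled points $x,x'$ share a class as follows.

1. Take two examples from each of the first $r$ known classes, one from each other known class, and $x,x'$. This gives $N=K+r+2\le 2K$ points.
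2. Let $T$ consist of the $r$ known pairs, and let $e$ be the pair formed by $x,x'$. Draw the decoy graph $R$ on all $N$ points.
3. Choose a uniformly random largest explainable matching in $T\cup\{e\}\cup R$. Answer "same" if it contains $e$.

After testing all pairs, let $G(i)$ consist of $i$ and the indices declared to share its class. The learner outputs a partition $\hat Y$ minimizing $\sum_i\mathsf{Jac}(G(i),\hat Y(i))$. Here $\hat Y(i)$ is the part containing $i$, and $\mathsf{Jac}(A,B)=|A\triangle B|/|A\cup B|$ is the Jaccard metric.

**Theorem 4.1.** *In every world and for every label sequence, the decoy learner has expected error at most*

$$8\eta+40\,\mathfrak D(K,k).$$

*Proof (sketch).* A same-class query is exchangeable with the known pairs. Apart from misfit, a largest matching omits no more of these pairs than the number of decoys it contains. A different-class query behaves like a decoy, and the matching contains at most $\nu(R)$ decoys. Appendix A gives the full proof. ∎

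**Interpretation of Theorem 4.1.** Known classes help in two ways. Pairs within a class constrain the taxonomy, and pairs across classes show how often the model explains a pair by chance. The learner needs neither $\eta$ nor the complexity of $\mathcal H$.

The uniform split can be relaxed. Suppose the joint law of the known classes and any two novel classes has density at most $B$ with respect to the uniform law. Both error probabilities of the pair test then grow by a factor of at most $B$, and so does the bound.

## 5. Theoretical Analysis

We define the pairing dimension in Section 5.1, compute it for linear probes in Section 5.2, and state the general results in Section 5.3.

### 5.1. Theoretical Setup

**Definition 5.1.** A family of matchings *shatters $t$ pairs* if there are disjoint $t$-sets $A,B$ such that it contains all $t!$ perfect matchings between $A$ and $B$. The *pairing dimension* $d$ of $\mathcal H$ is the supremum of all $t$ for which the explainable matchings of some point sequence shatter $t$ pairs.

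We always have $d\ge1$. For $t\ge2$, the $2t$ shattered points are distinct, because any two of them lie in different cells under some matching.

**Lemma 5.2.** *Let $K\ge0$ and $k\ge2$. If $d\ge K+k$, then $\mathcal E(K,k)\ge1/4$.*

In particular, whenever $d\ge2$, two novel classes cannot be reliably discovered without known classes. The proof is in Appendix B.

### 5.2. An Illustrative Example

Suppose we know only that the classes are perfectly separated by a linear probe on fixed features in $\mathbb R^m$. The corresponding family $\mathcal H_m$ consists of the taxonomies with cells

$$\{x:\ell_i(x)>\ell_j(x)\text{ for all }j\ne i\},$$

where $\ell_1,\ell_2,\dots$ is any finite list of affine functions.

**Theorem 5.3.** *The pairing dimension of $\mathcal H_2$ is $2$. For $m\ge3$, the pairing dimension of $\mathcal H_m$ is infinite.*

The proof is in Appendix B.

**Main takeaway.** In three dimensions, zero probing error is compatible with minimax discovery error at least $1/4$ for every $K$. In two dimensions, the next theorem shows that the discovery error tends to zero. The VC dimension of the same-class relation is infinite in both cases, since both families can cut a finite set of collinear points into arbitrary intervals. Neither probing error nor this VC dimension distinguishes the two cases.

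### 5.3. Main Theory

**Theorem 5.4.** *Let $\mathcal H$ have pairing dimension $d$.*

*(a) If $d=\infty$, then $\mathcal E(K,k)\ge1/4$ for every $K$.*

*(b) If $d<\infty$, then in every world the decoy learner has expected error at most*

$$8\eta+C\left(\frac{k^{d+1}}{K}\right)^{1/(d+2)}.$$

*(c) For each integer $d\ge1$ there is a family of pairing dimension $d$ such that, for all $2\le k\le K$,*

$$\mathcal E(K,k)\ge c\,\min\left\{1,\left(\frac{k^{d+1}}{K}\right)^{1/(d+2)}\right\}.$$

**Interpretation of Theorem 5.4.** Either no number of known classes gives a vanishing error guarantee, or the error decays at least as a power of that number. Intermediate behavior such as $1/\log K$ cannot occur. Every exponent $1/3,1/4,1/5,\dots$ does occur. By contrast, every nontrivial learnable family in realizable binary classification has minimax error of order one over the sample size.

Part (a) follows from Lemma 5.2, and part (c) is proved in Appendix D.3. Part (b) rests on the following counting theorem, proved in Appendix C.

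**Theorem 5.5.** *Let $t\ge2$, and let $\mathcal I$ be a nonempty family of matchings on $[N]$ that is closed under subsets and does not shatter $t$ pairs. Let $\lambda>0$, $\Lambda=2000$ and $s=(\Lambda\lambda N^2)^{t/(t+1)}$. If $s\le N$, then*

$$\sum_{I\in\mathcal I}\lambda^{|I|}\le \exp(5s).$$

The hypothesis excludes only one matching from each copy of the complete bipartite graph $K_{t,t}$. The union of the allowed matchings may still be a complete graph, so the edge bound of Kővári, Sós and Turán (1954) does not apply.

**Corollary 5.6.** *For $n\ge t\ge2$, let $F(n,t)$ be the largest size of a family of permutations of $[n]$ in which no $t$ positions carry the same $t$ values in all $t!$ orders. Then*

$$\big(c\,n^{1-1/t}\big)^n\le F(n,t)\le\big(C\,n^{1-1/t}\big)^n.$$

Theorem 5.4 gives the worst rate in each dimension. A particular family can be easier, and our second main result covers every family individually.

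**Notations.** Let $S\subset\mathcal X$ be finite. A matching $I$ on $S$ is a *pattern* if some taxonomy covers $S$ and divides it exactly into the edges of $I$ and singletons. A pattern has $|S|-|I|$ parts. For a nonempty family $U$ of patterns on $S$, put

$$\operatorname{dens}_\lambda(U)=\frac{\sum_{I\in U}\lambda^{|I|}\,\big|\{e\in I:I-e\in U\}\big|}{\sum_{I\in U}\lambda^{|I|}}.$$

This is the weighted average number of two-point classes that could be split without leaving $U$. Define the *merge capacity*

$$\mathfrak C(K,k)=\frac1K\sup\operatorname{dens}_{k/K}(U).$$

The supremum is over $|S|\le2K$ and families $U$ whose patterns all have at least $K$ parts. An empty supremum is zero.

**Theorem 5.7.** *For every family $\mathcal H$,*

$$2^{-14}\,\mathfrak C(2K,k)\ \le\ \mathcal E(K,k)\ \le\ 80\,\mathfrak C(K,k).$$

The proof is in Appendix D.

**Implication of Theorem 5.7.** The upper bound uses two examples per class, while the lower bound allows the full known distributions. Hence, for every family, the minimax error with two examples from each of $2K$ classes is at most a universal constant times the minimax error with complete knowledge of $K$ classes. In the worst case, a labeling budget should go to more classes.

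## 6. Application to Learned Representations

Theorem 4.1 also applies directly to encoders. Let $\mathcal F$ be a family of maps into a metric space, and suppose that the comparisons

$$(x,x',x'')\mapsto\mathbf 1\big[\operatorname{dist}(f(x),f(x'))<\operatorname{dist}(f(x),f(x''))\big],\qquad f\in\mathcal F,$$

have VC dimension $v$. Let $\mathcal H$ contain each taxonomy for which some $f\in\mathcal F$ puts every covered point strictly closer to all points of its own cell than to any point of another cell.

**Proposition 6.1.** *For this family, the decoy learner has expected error at most*

$$8\eta+C\left(\sqrt{k/K}+\frac{v\log K}{K}\right).$$

*Proof.* In an explainable matching, each vertex is paired with its nearest other matched vertex. The matching is therefore determined by its vertex set and the outcomes of the comparisons. By Sauer's lemma there are at most $(N^3+1)^v$ outcomes. With $\lambda=k/K$, summing over explainable matchings gives

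$$\mathbb E\,2^{\nu(R)}\le\sum_I\lambda^{|I|}\le(N^3+1)^v\sum_j\binom N{2j}\lambda^j\le(N^3+1)^v\exp(N\sqrt\lambda).$$

Apply Jensen's inequality and Theorem 4.1. ∎

## 7. Conclusion

Under a random class split, known classes make novel classes discoverable exactly when the pairing dimension is finite. We determined the optimal worst-case rate in every dimension and characterized every individual family up to constants.

**Scope.** The results are statistical. The two optimization steps of the decoy learner need not be computationally efficient, and the constants are not optimized. The rate lower bounds assume that the learner knows only an upper bound on the number of novel classes and does not know their proportions. The impossibility in Lemma 5.2 holds even for exactly two equally likely novel classes.

# Appendix

## A. Proof Details for Section 4

### A.1. From Pair Tests to Clustering

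**Lemma A.1.** *Suppose a test rejects each same-class pair with probability at most $\beta$ and accepts each different-class pair with probability at most $\tau$. Then the Jaccard step of Section 4.2 has expected error at most $4(\beta+k\tau)$.*

*Proof.* Let $Y$ be the true partition. We have

$$\mathbb E\,\mathsf{Jac}(G(i),Y(i))\le\frac{\mathbb E|G(i)\triangle Y(i)|}{|Y(i)|}\le\beta+\frac{\tau n}{|Y(i)|}.$$

Since $\sum_i1/|Y(i)|\le k$, the triangle inequality and the optimality of $\hat Y$ give

$$\mathbb E\sum_i\mathsf{Jac}(Y(i),\hat Y(i))\le2n(\beta+k\tau).$$

Assign a cluster to a class whenever their Jaccard distance is less than $1/2$. Their intersection is then a strict majority of both sets, so this assignment is one-to-one. Every misassigned $i$ has $\mathsf{Jac}(Y(i),\hat Y(i))\ge1/2$, which proves the claim. ∎

### A.2. Proof of Theorem 4.1

Write $J(Q)$ for a uniformly random largest explainable matching in $Q$. Put $\lambda=k/K$ and $\mathfrak D=\mathfrak D(K,k)$. Our choice of $r$ gives

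$$r+1\ge\frac K2,\qquad\binom{K-r+2}{2}\ge\frac{K^2}8.\tag{1}$$

**Same-class query.** Let $T^+=T\cup\{e\}$ and $J=J(T^+\cup R)$. Fix cells $c_i$ with average misfit $\eta'$. Let $b$ count the pairs of $T^+$ that have a point outside the cell of their class. Then $\mathbb Eb\le2\eta'(r+1)$.

The other pairs of $T^+$ form an explainable matching, so $|J|\ge r+1-b$. Also, $J\setminus T^+$ is an explainable subset of $R$. Hence

$$|T^+\setminus J|=r+1-|J|+|J\setminus T^+|\le b+\nu(R).$$

The $r+1$ pairs are exchangeable, and the procedure treats them symmetrically. Dividing by $r+1$ and taking the infimum over $\eta'$ bounds the rejection probability by $2\eta+2\mathfrak D$.

**Different-class query.** Let $V$ index the $K-r+2$ points outside the known pairs. These points are exchangeable. For every pair $f\subset V$, the probability that $f\in J(T\cup R\cup\{f\})$ therefore equals the acceptance probability $\tau$. Conditioning on $f\in R$ gives

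$$\mathbb P\big(f\in J(T\cup R)\big)=\lambda\tau.$$

Summing over $f$ gives $\lambda\tau\binom{|V|}2\le\mathbb E\,\nu(R)\le K\mathfrak D$. By (1), $\tau\le8\mathfrak D/k$.

Lemma A.1 now bounds the error by $4(2\eta+2\mathfrak D+8\mathfrak D)$. ∎

## B. Proofs for Sections 5.1 and 5.2

**Proof of Lemma 5.2.** Take shattered points $a_1,\dots,a_M,b_1,\dots,b_M$ with $M\ge K+k$. Choose a permutation $\pi$ uniformly, and let $P_i$ be uniform on $\{a_i,b_{\pi(i)}\}$. Every such world is realizable. Draw the labels $y_j$ independently and uniformly from $\{1,2\}$.

Reveal all classes except the two novel classes in use. Four points $a,a',b,b'$ remain, and their two pairings are equally likely. Under either pairing, the unlabeled examples are independent and uniform on these four points. The learner's output is thus conditionally independent of the pairing.

Let $n_A$ count the examples in $\{a,a'\}$. The clustering error between the two candidate partitions is $\min(n_A,n-n_A)/n$, whose expectation tends to $1/2$. Clustering error satisfies the triangle inequality, as one sees by composing assignments. The learner's expected error is therefore at least $1/4-o(1)$ as $n\to\infty$. ∎

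**Proof of Theorem 5.3.** The corners of a square give two shattered pairs in the plane, with $A$ and $B$ the endpoints of the two diagonals.

Suppose that three pairs are shattered, and draw the nine segments $a_ib_j$. Any two segments with no common endpoint belong to a perfect matching. They lie in different convex cells, so they are disjoint. This remains true after a small perturbation that puts the six points in general position. The result is a plane drawing of $K_{3,3}$, which is impossible.

In $\mathbb R^3$, take $a_j=(j,0,0)$ and $b_j=(0,j,1)$ for $j\le t$. Given a permutation $\pi$, set

$$\ell_i(u,v,w)=2iu+2\pi(i)v-i^2(1-w)-\pi(i)^2w.$$

Then $\ell_i(a_j)=j^2-(i-j)^2$ and $\ell_i(b_j)=j^2-(\pi(i)-j)^2$. Cell $i$ therefore contains $a_i$ and $b_{\pi(i)}$. This works for every $t$ and embeds in every higher dimension. ∎

## C. Proof of the Counting Theorem

Throughout, $\mathcal I$ and $t$ are as in Theorem 5.5. For a graph $G$, let $G_q$ keep each edge independently with probability $q$.

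We first show that a dense graph contains well-spread forbidden matchings, so that its random subgraphs are far from $\mathcal I$. This lets us confine the members of $\mathcal I$ to sparser graphs. We then iterate.

### C.1. Spread Forbidden Matchings

**Lemma C.1.** *Let $0<p\le1$, $W=8/p$ and $N\ge2t^2W^t$. Let $G$ be a graph on $[N]$ with $g\ge pN^2$ edges. There is a random $t$-edge matching $F\subset G$ such that $F\notin\mathcal I$ and, for every nonempty edge set $T$,*

$$\mathbb P(T\subset F)\le\frac{8t^2}{g}\left(\frac{4t^2W^t}{g}\right)^{|T|-1}.$$

*Proof.* Repeatedly delete vertices of degree less than $g/(2N)$. The remaining graph $G'$ has $g'\ge g/2$ edges and minimum degree at least $g/(2N)$. Using degrees in $G'$, define

$$\mu(a)=\frac{\deg a}{2g'},\qquad w(a,b)=\frac{2g'\,\mathbf 1[ab\in G']}{\deg a\,\deg b}.$$

These satisfy

$$w(a,b)\le W,\qquad\mu(a)\mu(b)w(a,b)\le\frac1g,\qquad\mu(b)w(a,b)\le\frac W{4N}.\tag{2}$$

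Draw $b_1$ from $\mu$, and let $a=(a_1,\dots,a_t)$ be independent uniform neighbors of $b_1$. Given $a$, draw $b_2,\dots,b_t$ independently from the conditional law of $b_1$. Every $a_i$ is adjacent to every $b_l$. The joint law is invariant under separate permutations of the $a$'s and the $b$'s.

Put $z(a)=\sum_b\mu(b)\prod_iw(a_i,b)$. The law of $a$ is $z(a)\prod_i\mu(a_i)$, so $\mathbb P(z(a)<1/2)\le1/2$. When $z(a)\ge1/2$, for all $i$ and $l$ we have

$$\mathbb P(b_l=b\mid a)=\frac{\mu(b)\prod_jw(a_j,b)}{z(a)}\le2W^{t-1}\mu(b)w(a_i,b)\le\frac{W^t}{2N}.\tag{3}$$

Let $\Omega$ be the event that $z(a)\ge1/2$ and all $2t$ vertices are distinct. Adjacency ensures $a_i\ne b_l$, so (2) and (3) give

$$\mathbb P(\Omega)\ge\frac12-\binom t2\left(\frac W{4N}+\frac{W^t}{2N}\right)\ge\frac14.$$

Condition on $\Omega$. Since $\mathcal I$ does not shatter $t$ pairs, we can choose a perfect matching $F\notin\mathcal I$ between the $a$'s and the $b$'s.

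Now let $|T|=j\le t$. There are at most $(2t^2)^j$ ways to orient its edges and assign their endpoints to distinct positions among the $a$'s and the $b$'s. By symmetry, it suffices to bound the following unconditioned probability:

$$
\begin{aligned}
&\mathbb P\big(z(a)\ge\tfrac12,\ a_i=u_i,\ b_i=v_i\text{ for }i\le j\big)\\
&\qquad\le\mu(v_1)\prod_{i=1}^j\mu(u_i)w(u_i,v_1)\ \prod_{i=2}^j2W^{t-1}\mu(v_i)w(u_i,v_i)
\ \le\ \frac{(2W^t)^{j-1}}{g^j}.
\end{aligned}
$$

The first inequality uses (3), and the second uses (2). Multiplying by $(2t^2)^j$ and dividing by $\mathbb P(\Omega)$ proves the lemma. ∎

**Lemma C.2.** *In the setting of Lemma C.1, let $q\le1$ satisfy $qg\ge4t^3W^t$. If a random set $D\subset G_q$ always satisfies $G_q\setminus D\in\mathcal I$, then*

$$\mathbb E|D|>\frac{qg}{22t^3}.$$

*Proof.* Let $\rho$ be the law of $F$, and define the random load

$$\ell(e)=q^{-t}\sum_{F:\ e\in F\subset G_q}\rho(F).$$

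The set $D$ meets every $F\subset G_q$ in the support of $\rho$, because $\mathcal I$ is closed under subsets. By Cauchy–Schwarz,

$$1=\mathbb E\,q^{-t}\sum_{F\subset G_q}\rho(F)\le\mathbb E\sum_{e\in D}\ell(e)\le\Big(\mathbb E|D|\cdot\mathbb E\sum_e\ell(e)^2\Big)^{1/2}.$$

Lemma C.1 bounds the last factor:

$$
\begin{aligned}
\mathbb E\sum_e\ell(e)^2&=\sum_{F,F'}\rho(F)\rho(F')\,|F\cap F'|\,q^{-|F\cap F'|}\\
&\le\frac{8t^2}{qg}\sum_{j=1}^tj\binom tj t^{1-j}
=\frac{8t^3}{qg}\Big(1+\frac1t\Big)^{t-1}<\frac{22t^3}{qg}.
\end{aligned}
$$

The two displays give the claim. ∎

### C.2. One Container Step

**Lemma C.3.** *Let $0<p\le1$ satisfy $(\Lambda/p)^t\le N$, and let $H$ be a graph on $[N]$ with at most $2pN^2$ edges. To each $T\in\mathcal I$ with $T\subset H$ one can assign a graph $\Gamma(T)$ with fewer than $pN^2$ edges so that the following holds. Every $I\in\mathcal I$ with $I\subset H$ satisfies $T\subset I\subset\Gamma(T)$ for some $T$ with $|T|\le(\Lambda/p)^t$.*

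*Proof.* Set

$$W=\frac8p,\qquad q=\frac{4t^3W^t}{pN^2},\qquad\delta=\frac1{22t^3}.$$

Since $352t^6\le250^t$ for $t\ge2$, we have $352t^6W^t\le(\Lambda/p)^t\le N$. In particular, $N\ge2t^2W^t$, $pN\ge8$ and $q\le1/2$. Define

$$\phi(T)=\mathbb P(T\cup H_q\in\mathcal I),\qquad\Gamma(T)=\{e\in H:\phi(T\cup\{e\})\ge(1-\delta)\phi(T)\}.$$

For $T\in\mathcal I$, the event $H_q=\varnothing$ shows that

$$\phi(T)\ge(1-q)^{|H|}\ge\exp(-16t^3W^t).$$

**Finding $T$.** Start with $T=\varnothing$. While $I\setminus\Gamma(T)$ is nonempty, add one of its edges to $T$. Each step multiplies $\phi(T)$ by less than $1-\delta$. The process therefore stops after at most $16t^3W^t/\delta=352t^6W^t$ steps.

**Bounding $\Gamma(T)$.** Let $R'$ have the law of $H_q$ conditioned on $T\cup H_q\in\mathcal I$. The conditioning event is preserved by deleting edges. If we expose the edges in order, each one thus belongs to $R'$ with conditional probability at most $q$. We can therefore couple $R'$ with an unconditioned $H_q$ so that $R'\subset H_q$.

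Let $G=\Gamma(T)$. For $e\in G$,

$$\mathbb P(e\in R')=q\,\frac{\phi(T\cup\{e\})}{\phi(T)}\ge q(1-\delta).$$

Put $G_q=G\cap H_q$ and $D=G_q\setminus R'$. Then $G_q\setminus D\in\mathcal I$ and $\mathbb E|D|\le\delta q|G|$. If $|G|\ge pN^2$, this contradicts Lemma C.2. ∎

### C.3. Proof of Theorem 5.5

Write $Z(H)=\sum_{I\in\mathcal I,\,I\subset H}\lambda^{|I|}$. Set $p_0=s/(\lambda N^2)$ and $p_i=2^ip_0$. The definition of $s$ gives

$$(\Lambda/p_i)^t=2^{-it}s\le4^{-i}s\le N.$$

Let $\zeta_i$ be the maximum of $\log Z(H)$ over graphs with at most $p_iN^2$ edges. Since $Z(H)\le(1+\lambda)^{|H|}$, we have $\zeta_0\le s$.

Suppose $p_i<1$ and $|H|\le p_{i+1}N^2$. Lemma C.3 writes each $I$ counted by $Z(H)$ as $T\cup(I\setminus T)$, where $I\setminus T$ is counted by $Z(\Gamma(T))$. Hence

$$Z(H)\le\exp(\zeta_i)\sum_{T\subset H,\ |T|\le4^{-i}s}\lambda^{|T|}\le\exp(\zeta_i)\;8^{\,i4^{-i}s}\,(1+8^{-i}\lambda)^{|H|}.$$

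Because $\lambda|H|\le2^{i+1}s$, it follows that

$$\zeta_{i+1}\le\zeta_i+4^{-i}s\,(i\log8+2).$$

These increments sum to at most $s(\frac49\log8+\frac83)<4s$. Once $p_i\ge1$, the complete graph is included in the maximum, and the theorem follows. ∎

### C.4. Proof of Theorem 5.4(b)

Let $\mathcal I$ be the family of explainable matchings on $N\le2K$ points. Take $t=d+1$ and $\lambda=k/K$. If $s>N$, then $\nu(R)\le s$. Otherwise, Jensen's inequality and closure under subsets give

$$\mathbb E\,\nu(R)\le\log_2\mathbb E\,2^{\nu(R)}\le\log_2\sum_{I\in\mathcal I}\lambda^{|I|}\le8s.$$

In both cases,

$$\mathfrak D(K,k)\le\frac{8(4\Lambda kK)^{t/(t+1)}}K\le32\Lambda\left(\frac{k^{d+1}}K\right)^{1/(d+2)}.$$

Theorem 4.1 completes the proof. ∎

### C.5. Proof of Corollary 5.6

View permutations as perfect matchings between $n$ positions and $n$ values, and let $\mathcal I$ consist of all their subsets. Any copy of $K_{t,t}$ in a bipartite graph respects the bipartition, so $\mathcal I$ does not shatter $t$ pairs. Take $N=2n$ and $\lambda=N^{1/t-1}/\Lambda$, which gives $s=N$. Theorem 5.5 yields $F(n,t)\lambda^n\le\exp(10n)$, proving the upper bound.

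For the lower bound, let $G$ be a random bipartite graph on $n+n$ vertices with edge probability $p=n^{-1/t}$. Keep those perfect matchings of $G$ in which no $t$ edges span a $K_{t,t}$ of $G$. This family has the required property. Indeed, shattered sets would span a $K_{t,t}$ of $G$, and then none of their matchings would be allowed.

Condition on a given perfect matching lying in $G$. Each set of $t$ of its edges spans a $K_{t,t}$ with probability $p^{t^2-t}=n^{1-t}\le1/2$. By Harris's inequality, decreasing events in a product space are positively correlated. The matching is therefore kept with probability at least $(1-n^{1-t})^{\binom nt}\ge\exp(-n)$. The expected size of the family is at least

$$n!\,p^n\exp(-n)\ge\exp(-2n)\,n^{(1-1/t)n}.\qquad∎$$

## D. Proofs for the Merge Capacity

### D.1. Upper Bound in Theorem 5.7

Put $\lambda=k/K$ and $\mathfrak C=\mathfrak C(K,k)$. For a family $U$ of patterns and $I\in U$, define

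$$\deg_U(I)=|\{e\in I:I-e\in U\}|+\lambda\,|\{e\notin I:I+e\in U\}|.$$

The average of $\deg_U$ under the weights $\lambda^{|I|}$ equals $2\operatorname{dens}_\lambda(U)$.

For each $S$ with $|S|\le2K$, start with all patterns that have at least $K$ parts. Repeatedly remove a pattern of smallest degree, breaking ties by a rule that depends only on $S$. Every pattern has degree at most $2K\mathfrak C$ when it is removed.

To test $x,x'$, answer "same" if $x=x'$, which is correct in a realizable world. Otherwise, collect points as in step 1 of Section 4.2. Let $S$ be the set of these points, let $T$ consist of the known pairs whose two points differ, and let $e=\{x,x'\}$. The true pattern $I^*$ is either $T$ or $T+e$, and it has more than $K$ parts. If only one candidate is a pattern, choose it. If both are, choose the one removed later.

The test errs only if the wrong candidate was still present when $I^*$ was removed. Both $S$ and $I^*$ are invariant under the exchanges used in Appendix A.2.

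- For a same-class query, at most $2K\mathfrak C$ of the $r+1$ exchangeable pairs would cause an error. By (1), $\beta\le4\mathfrak C$.
- For a different-class query, at most $2K\mathfrak C/\lambda$ of the $\binom{K-r+2}2$ pairs would cause an error. By (1), $\tau\le16\mathfrak C/k$.

Lemma A.1 gives expected error at most $80\mathfrak C$. ∎

### D.2. Lower Bound in Theorem 5.7

Let $|S|\le4K$, and let $U$ be a nonempty family of patterns on $S$, each with at least $2K$ parts. Put $\lambda=k/(2K)$ and $\theta=k/(16K)$. Fix a learner with worst-case expected error $\mathcal R$.

**A random instance.** Draw $I\in U$ with probability proportional to $\lambda^{|I|}$. The classes are the uniform distributions on its parts. This world is realizable and has at least $K+k$ classes.

Make each class *active* independently with probability $\theta$. Give each active class an independent uniform weight in $\{1,2\}$. We call the pattern, active set and weights a *configuration*. It is *valid* if between $1$ and $k$ classes are active.

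In a valid configuration, the known classes are $K$ random inactive classes. An active class of weight $u$ contributes $\operatorname{Poisson}(uL)$ unlabeled examples, and all examples are shuffled. We will let $L\to\infty$.

Given $I$ and the number of active classes, the active and known classes form a uniformly random selection, and the sample sizes are independent of that selection. This is therefore a mixture of instances allowed in Section 3, apart from the vanishing probability of an empty sample.

Call the points of active classes *atoms*. Their counts are independent Poisson variables. The law of the learner's input depends only on the inactive classes and on the means of these counts.

**Reducing to a partition of atoms.** Let $Y_0$ be the true partition of the atoms. For each atom, pick one of its examples uniformly, and let $\hat Y_0$ be the partition that the learner's output induces on these representatives. If some atom is unobserved, let $\hat Y_0$ consist of singletons.

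In a valid configuration, every atom has mean count at least $L/2$, and the total mean is at most $2kL$. With probability $1-o(1)$, every atom thus accounts for at least a $1/(8k)$ fraction of the sample. On this event, the expected number of misassigned atoms is at most $8k$ times the learner's error.

View partitions as sets of parts. Consider a true class that is not a cluster. Either it contains a misassigned atom, or it is a proper subset of its assigned cluster, which then contains one. There are thus at most two such classes per misassigned atom. The same holds for clusters that are not classes. Consequently,

$$\mathbb E\big[|Y_0\triangle\hat Y_0|\,\mathbf 1_{\rm valid}\big]\le32k\,\mathcal R+o(1).\tag{4}$$

**Indistinguishable configurations.** Fix $e=\{x,x'\}\subset S$. Call a configuration *$e$-merged* if:

- $e\in I$ and $I-e\in U$;
- the class $e$ is active with weight $2$;
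- at most $k-2$ other classes are active.

Its *twin* replaces $e$ by the active classes $\{x\}$ and $\{x'\}$, each of weight $1$. Both configurations are valid, and they give the same law of $\hat Y_0$. Exactly one of them has $e\in Y_0$. Their conditional probabilities of $e\in Y_0\triangle\hat Y_0$ therefore sum to one.

For fixed $e$, the twin map is injective. The probability of the twin divided by that of the original is

$$\frac{(\theta/2)^2}{\lambda\,(\theta/2)}=\frac1{16}.$$

The expected number of other active classes is at most $4K\theta=k/4$. By Markov's inequality, at most $k-2$ of them are active with probability at least $1/2$. Summing over $e$ gives

$$\mathbb E\big[|Y_0\triangle\hat Y_0|\,\mathbf 1_{\rm valid}\big]\ge\frac1{16}\sum_e\mathbb P(e\text{-merged})\ge\frac\theta{64}\operatorname{dens}_\lambda(U).$$

Combining this with (4) and letting $L\to\infty$ gives $\mathcal R\ge\operatorname{dens}_\lambda(U)/(2^{15}K)$. Taking the supremum over $S$ and $U$ yields $\mathcal R\ge2^{-14}\mathfrak C(2K,k)$. ∎

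### D.3. Proof of Theorem 5.4(c)

Let $t=d+1$. First fix $2\le k\le K$, and set

$$\lambda=\frac kK,\qquad p=\frac18\min\left\{\frac1k,\ (kK)^{-1/(t+1)}\right\}.$$

Let $G$ be a random bipartite graph on $K+K$ vertices with edge probability $p$. Call a $t$-edge matching *bad* if its vertices span a $K_{t,t}$ in $G$. Let $U$ be the family of matchings of $G$ with no bad subset.

The family $U$ is closed under subsets. If $I\in U$ is drawn with probability proportional to $\lambda^{|I|}$, this closure gives

$$\operatorname{dens}_\lambda(U)=\mathbb E|I|,\qquad\mathbb P(T\subset I)\le\lambda^{|T|},\qquad\mathbb P(e\in I)=\frac\lambda{1+\lambda}\,\mathbb P(I\cup\{e\}\in U).$$

An edge $e\in G$ fails to be addable only if $I$ contains an adjacent edge or the other $t-1$ edges of a bad matching through $e$. Conditioned on $e\in G$, the expected number of adjacent edges in $G$ is at most $2Kp$. The expected number of bad matchings through $e$ is at most $K^{2(t-1)}p^{t^2-1}$. A union bound gives

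$$\mathbb E_G\operatorname{dens}_\lambda(U)\ge\frac\lambda2\,pK^2\Big(1-2kp-(kKp^{t+1})^{t-1}\Big)\ge\frac{kKp}4.$$

Fix a graph whose family has at least this density.

Now place these graphs, one for each pair $(K,k)$, on disjoint blocks of a countable space $\mathcal X$. Add one block of $d+d$ points on which every bipartite matching is allowed. For each allowed matching in any block, include in $\mathcal H$ the taxonomy whose cells are its edges and the remaining singletons of $\mathcal X$.

The added block shatters $d$ pairs. If $t$ pairs were shattered, their points would span a $K_{t,t}$ within one block. The added block is too small for this, and in any other block all perfect matchings of that $K_{t,t}$ are bad. The pairing dimension is therefore exactly $d$.

Each member of the family $U$ on block $(K,k)$ is a pattern with at least $K$ parts. Hence, for all $2\le k\le K$,

$$\mathfrak C(K,k)\ge\frac{kp}4=\frac1{32}\min\left\{1,\left(\frac{k^{d+1}}K\right)^{1/(d+2)}\right\}.$$

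Applying this with $2K$ in place of $K$, together with Theorem 5.7, proves the claim with $c=2^{-20}$. ∎
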